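# The Polynomial-Time Sample Complexity of Sparse Mean Estimation under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse Gaussian mean in $\mathbb R^d$ can be estimated to Euclidean error $\alpha$ under pure $\varepsilon$-differential privacy from about $k/\alpha^2+k/(\alpha\varepsilon)$ observations, but the known estimators that do so take exponential time. Whether a polynomial-time estimator can match them has been open. We show that none can, assuming the planted clique conjecture, even if success is required only with probability $2/3$. We also determine the extra cost. We construct a polynomial-time estimator that uses
$$\frac{k}{\alpha^2}+\frac{k}{\alpha\varepsilon}+\frac{k^{4/3}}{\alpha^{4/3}\varepsilon^{2/3}}$$
observations up to logarithmic factors. Under the bipartite planted clique conjecture, this is optimal up to a factor $k^{o(1)}$ when $d\ge k^{2+\Omega(1)}$. The lower bound extends to sparse linear regression.

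## 1. Introduction

We observe an $n\times d$ matrix $X$ whose rows follow the sparse mean model
$$x_i=\mu+g_i,\qquad g_i\overset{\rm i.i.d.}{\sim}N(0,I_d),\qquad i=1,\dots,n, \tag{1.1}$$
where $\mu$ has at most $k$ nonzero entries and $\|\mu\|_2\le R$. The goal is to estimate $\mu$ to Euclidean error $\alpha$ under pure $\varepsilon$-differential privacy [8]. Two sample sizes will recur:
$$n_s=\frac{k}{\alpha^2}+\frac{k}{\alpha\varepsilon},\qquad n_c=\Big(\frac{k^2}{\alpha^2\varepsilon}\Big)^{2/3}. \tag{1.2}$$

With unlimited computation, $n_s$ observations suffice up to logarithmic factors, by private selection from a cover of the sparse vectors [6, 9]. Li asked whether a polynomial-time $\varepsilon$-private estimator can attain $O(n_s\log d)$; see Problem 2.1 of Li (2025), as stated in [19, Section 10].

Three lines of work bear on this question.

(i) The first selects coordinates one at a time. Under approximate privacy, this attains $n_s$ up to logarithmic factors in polynomial time [7]. Under pure privacy the same approach needs about $k/\alpha^2+k^{3/2}/(\alpha\varepsilon)$ observations.

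(ii) The second runs the exponential mechanism [15] on a convex relaxation. The dense estimator of [12] has a privacy cost linear in $d$, and the efficient sparse estimators of [9] are superlinear in $k$. A recent preprint [19] makes progress on Li's problem with the first polynomial-time estimator whose privacy cost is linear in $k$.

(iii) The third concerns hardness. Georgiev and Hopkins [9] observed that a private estimator with a very small failure probability is robust to corrupted rows, so it inherits the hardness of robust sparse estimation [4]. This is the closest earlier lower bound. It does not exclude an estimator that uses $O(n_s\log d)$ observations and fails with constant probability.

Our lower bound does not require the estimator to be robust. We enlarge the support of $\mu$ by at least $k$ decoy coordinates of the same magnitude. By symmetry, any estimator then finds $\mu$ only with probability $e^{-\Omega(k)}$. Next we alter a small multiple of $k/\varepsilon$ rows so as to cancel the decoys in the column means. Privacy keeps the success probability exponentially small. However, when $n\ll n_c$, the altered data are computationally indistinguishable from a sample of (1.1), on which the estimator must succeed.

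This paper makes four contributions.

1. Li's question has a negative answer under the standard planted clique conjecture (Theorem 5.2(b)).
2. A polynomial-time estimator attains $n_s+n_c$ up to logarithmic factors (Theorem 5.1). This result is unconditional.
3. Under the bipartite conjecture, $n_s+n_c$ is optimal jointly in $k$, $\alpha$ and $\varepsilon$ (Corollary 5.1). For constant $\alpha$ and $\varepsilon$, the exponent of $k$ is exactly $4/3$.
4. Under the same conjecture, purely private sparse regression cannot be done in polynomial time with a sample size nearly linear in $k$ (Corollary 5.2).

Section 2 fixes notation, and Section 3 states the assumptions and auxiliary lemmas. Section 4 constructs the estimator. Section 5 proves the main results, and Section 6 discusses their limits. The remaining proofs are in the Appendices.

## 2. Notation

For a matrix $M$, $|M|_\infty$ is its largest absolute entry and $\|M\|$ is its operator norm. The symbol $\preceq$ denotes the Löwner order. We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $\mathbf 1$ for the all-ones vector. The map $T_k$ keeps the $k$ largest entries of a vector in absolute value and sets the others to zero. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants. Throughout, $0<\varepsilon\le1$ and $d\ge2$.

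An estimator $\mathcal A$ is *$\varepsilon$-private* if $\mathbb P\{\mathcal A(X)\in\mathcal E\}\le e^\varepsilon\,\mathbb P\{\mathcal A(X')\in\mathcal E\}$ for all events $\mathcal E$ and all matrices $X,X'$ that differ in one row. For matrices that differ in at most $t$ rows, iteration gives
$$\mathbb P\{\mathcal A(X)\in\mathcal E\}\le e^{\varepsilon t}\,\mathbb P\{\mathcal A(X')\in\mathcal E\}. \tag{2.1}$$

Let $\Theta(k,R)$ be the set of $k$-sparse vectors of Euclidean norm at most $R$. The estimator is *$\alpha$-accurate on $\Theta(k,R)$* if, under (1.1), $\mathbb P\{\|\mathcal A(X)-\mu\|_2\le\alpha\}\ge2/3$ for every $\mu$ in this set.

In reductions we treat Gaussian variates and real arithmetic as exact; see [14] for discretization. In the estimator, numerical error could affect privacy, so we account for it in Lemma 3.4.

## 3. Preliminary Results

The lower bounds rest on two assumptions. Each is understood along any sequence of sizes tending to infinity. A test *succeeds* if both of its error probabilities tend to zero.

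**Assumption 1** (planted clique; see [3]). If $\kappa_0=o(\sqrt N)$, no randomized polynomial-time test succeeds in distinguishing $G(N,1/2)$ from the same graph with a clique planted on $\kappa_0$ random vertices.

Let $P_0$ be the law of an $n\times d_0$ matrix of independent fair bits. Let $P_1(\kappa,K)$ be the law obtained by setting the entries in $U\times V$ to one, where $U$ is a uniformly random set of $\kappa$ rows and $V$ is an independent uniformly random set of $K$ columns.

**Assumption 2** (bipartite planted clique [4]). If $n$ and $d_0$ are polynomially related, $\kappa=o(\sqrt n)$ and $K=o(\sqrt{d_0})$, no randomized polynomial-time test succeeds in distinguishing $P_0$ from $P_1(\kappa,K)$.

The first lemma is the Gaussianization device of [14, 5].

**Lemma 3.1.** *Let $\ell\ge1$ and $\lambda=1/(8\sqrt\ell)$. There is an efficiently computable random map $\{0,1\}\to\mathbb R$ that sends a fair bit to $N(0,1)$, and sends the bit $1$ to a law within total variation $2e^{-4\ell}$ of $N(\lambda,1)$.*

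The other three lemmas serve the upper bound.

**Lemma 3.2.** *Let $g_1,\dots,g_N$ be i.i.d. $N(0,I_d)$, with mean $\bar g$ and second moment $\hat G=N^{-1}\sum_i g_ig_i^T$. Let $\Lambda\ge\log(ed)$, and let $s,t_0$ be positive integers with $s\Lambda\le t_0\le N$. With probability at least $1-e^{-\Lambda}$,*
$$\max\{\|\bar g\|_\infty,\ |\hat G-I|_\infty\}\le\rho:=C_0\sqrt{\Lambda/N}, \tag{3.1}$$
*and, for all $s$-sparse unit vectors $v$ and all $\omega\in[0,1]^N$ with $\sum_i\omega_i\le t_0$,*
$$\sum_i\omega_i\langle g_i,v\rangle^2\le C_0\,t_0\log(eN/t_0). \tag{3.2}$$

**Lemma 3.3.** *Let $\gamma=1/40$, and let $A\in\mathbb R^{m\times d}$ have i.i.d. $N(0,1/m)$ entries, with $m\ge Cs\log(ed)$. With probability at least $0.99$, for every $r>0$,*
$$\big|\,\|Ah\|_2-\|h\|_2\,\big|\le\gamma r\quad\text{whenever }\|h\|_1\le2r\sqrt s. \tag{3.3}$$

**Lemma 3.4.** *For each data set $X$, let $F_X$ be convex and $L$-Lipschitz on the centered ball of radius $\varrho$ in $\mathbb R^m$. Suppose that changing one row changes $F_X$ by at most $1$ everywhere. Suppose also that $F_X$ can be evaluated to error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. Let $z^\circ$ have density proportional to $\exp(-\varepsilon F_X/4)$ on the ball.*

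*For $h\in(0,\varrho)$ and $\pi\in(0,1/2)$, there is an $\varepsilon$-private algorithm whose output $z$ can be coupled with $z^\circ$ so that $\|z-z^\circ\|_2\le h$ with probability at least $1-2\pi$. Its running time is polynomial in the input size, $m$, $L\varrho$ and $\log\{\varrho/(h\varepsilon\pi)\}$.*

These lemmas are proved in Appendices A.1–A.3.

## 4. The Estimator

The estimator halves an error bound repeatedly, using a fresh batch of rows each time. Its score counts the rows that must be replaced to explain a candidate output, as in [1, 12]. Replacements are controlled through second moments in sparse directions, as in robust sparse estimation [2]. The output is a random projection that is then decoded, as in [16]. The term $n_c$ arises because we allow the second moments to be certified only coarsely.

### 4.1. Construction

Assume $\alpha\le1$ and $R\ge2\alpha$. Put
$$J=\lceil\log_2(R/\alpha)\rceil,\quad \Lambda=\log(100dJ),\quad s=2k,\quad m=\lceil C_1k\Lambda\rceil,\quad t_0=\Big\lceil\frac{8m\log(6e/\gamma)}{\varepsilon}\Big\rceil,$$
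where $C_1\ge1$ is large enough for Lemma 3.3. Draw the matrix $A$ of that lemma once, and set $\mu^{(0)}=0$.

Round $j=0,\dots,J-1$ works at radius $r=2^{-j}R$. With $\bar r=\min(r,1)$, it takes a fresh batch of size
$$N=\Big\lceil C_2\Lambda\Big\{\frac{k}{r^2}+\frac{k\sqrt{\log(e/\bar r)}}{\bar r\varepsilon}+\Big(\frac{k^2}{r^2\varepsilon}\Big)^{2/3}\Big\}\Big\rceil \tag{4.1}$$
and centers it as $y_i=x_i-\mu^{(j)}$. Let $\rho$ be as in (3.1). For large $C_2$ we have $\rho\le1$ and $s\Lambda\le t_0\le N$.

Consider variables $w\in[0,1]^N$, $b,u\in\mathbb R^d$ and symmetric $d\times d$ matrices $B,E$. Write $t=\sum_i(1-w_i)$ and impose
$$\begin{pmatrix}t&b^T\\ b&B\end{pmatrix}\succeq0, \tag{4.2}$$
$$\frac1N\Big(\sum_iw_iy_iy_i^T+B\Big)\preceq(1+2r^2)I+E,\qquad |E|_\infty\le2\rho, \tag{4.3}$$
$$\Big\|\frac1N\Big(\sum_iw_iy_i+b\Big)-u\Big\|_\infty\le\rho,\qquad\|u\|_1\le r\sqrt s. \tag{4.4}$$
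Here $t$ is the mass of the deleted rows, and $b,B$ stand for the first two moments of their replacements. For $z\in\mathbb R^m$, define the score
$$F(z)=\min\Big\{t+\frac{t_0}{\gamma r}\|Au-z\|_2:\ (4.2)\text{–}(4.4)\Big\}. \tag{4.5}$$

The round has three steps.

1. Obtain $z$ from Lemma 3.4, with $\varrho=3r$, $h=\gamma r$ and $\pi=e^{-\Lambda}$.
2. Find $\hat\theta$ that minimizes $\|Au-z\|_2$ over $\|u\|_1\le r\sqrt s$, to additive error $\gamma r$.
3. Set $\mu^{(j+1)}=T_k(\mu^{(j)}+\hat\theta)$.

The final estimate is $\mu^{(J)}$.

### 4.2. Properties of the score

**Lemma 4.1.** *For every batch, $F$ is finite, convex and $t_0/(\gamma r)$-Lipschitz. Changing one row changes $F$ by at most $1$.*

*Proof.* The feasible set is convex and compact, does not depend on $z$, and contains the point at which all variables vanish. This gives the first statement.

Suppose that row $i$ is changed. Given a feasible point for the old batch, replace $(w_i,b,B)$ by $(0,\ b+w_iy_i,\ B+w_iy_iy_i^T)$, where $y_i$ is the old row. The sums in (4.3) and (4.4) keep their values and do not involve the new row. The matrix in (4.2) gains $w_i(1,y_i^T)^T(1,y_i^T)\succeq0$. So the new point is feasible for the new batch, and its objective is larger by $w_i\le1$. Exchanging the two batches completes the proof. ∎

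**Lemma 4.2.** *Suppose that $y_i=\theta+g_i$, where $\theta$ is $s$-sparse and $\|\theta\|_2\le r$, and that (3.1)–(3.3) hold. If $C_2$ is large enough, then:*

*(a) $F(z)\le t_0\|z-A\theta\|_2/(\gamma r)$ for every $z$;*

*(b) $F(z)\le t_0$ implies $\|z-A\theta\|_2\le3\gamma r$.*

*Proof.* For (a), take $w=\mathbf 1$, $b=0$, $B=0$, $u=\theta$ and $E=\bar g\bar g^T+\hat G-I$. Then $t=0$ and $|E|_\infty\le\rho^2+\rho\le2\rho$. Moreover,
$$\frac1N\sum_iy_iy_i^T\preceq2\theta\theta^T+\bar g\bar g^T+\hat G\preceq(1+2r^2)I+E.$$
Constraint (4.4) follows from (3.1) and $\|\theta\|_1\le r\sqrt s$. This proves (a).

For (b), take a minimizer in (4.5). It has $t\le t_0$ and $\|Au-z\|_2\le\gamma r$. Put $\eta=t_0/N$ and fix an $s$-sparse unit vector $v$, so that $\|v\|_1^2\le s$. By (3.1),
$$\frac1N\sum_i\langle y_i,v\rangle^2=\langle\theta+\bar g,v\rangle^2-\langle\bar g,v\rangle^2+v^T\hat Gv\ge1-2s\rho.$$
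By (3.2),
$$\Delta:=\frac1N\sum_i(1-w_i)\langle y_i,v\rangle^2\le2r^2+2C_0\eta\log(e/\eta).$$
Evaluating (4.3) at $v$ therefore gives $v^TBv/N\le2r^2+4s\rho+\Delta$.

Constraint (4.2) and the Cauchy–Schwarz inequality give, respectively,
$$\frac{|\langle b,v\rangle|}{N}\le\sqrt{\eta\,v^TBv/N},\qquad\frac1N\Big|\sum_i(1-w_i)\langle y_i,v\rangle\Big|\le\sqrt{\eta\Delta}.$$
The corrected mean in (4.4) equals $\theta+\bar g-N^{-1}\sum_i(1-w_i)y_i+b/N$. Hence
$$|\langle u-\theta,v\rangle|\le2\rho\sqrt s+2\sqrt{4\eta r^2+4\eta s\rho+2C_0\eta^2\log(e/\eta)}. \tag{4.6}$$

The three terms of (4.1) give, in order,
$$\rho^2s\le\frac{Cr^2}{C_2},\qquad \eta\le\frac{C\bar r}{C_2\sqrt{\log(e/\bar r)}},\qquad \eta s\rho\le\frac{Ck^2\Lambda^{3/2}}{\varepsilon N^{3/2}}\le\frac{Cr^2}{C_2^{3/2}}.$$
The middle bound makes both $\eta$ and $\eta^2\log(e/\eta)/r^2$ tend to zero as $C_2\to\infty$, uniformly in $r$. So the right side of (4.6) is at most $\gamma^2r/3$ when $C_2$ is large.

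It follows that the $s$ largest entries of $u-\theta$ have Euclidean norm at most $\gamma^2r/3$. Every other entry is then at most $\gamma^2r/(3\sqrt s)$ in absolute value. Since $\|u-\theta\|_1\le2r\sqrt s$,
$$\|u-\theta\|_2^2\le\gamma^4r^2/9+2\gamma^2r^2/3\le\gamma^2r^2.$$
Now (3.3) gives $\|A(u-\theta)\|_2\le2\gamma r$, and (b) follows. ∎

### 4.3. Computational complexity

Program (4.5) is a semidefinite program of polynomial size with a bounded feasible set. It is strictly feasible at $b=u=0$, $E=0$, $B=(N/2)I$ and sufficiently small equal weights $w_i>0$ of polynomial bit length. The ellipsoid method [10] therefore evaluates $F$ to error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.

Since $L\varrho=3t_0/\gamma=O(N)$, Lemma 3.4 applies with polynomial cost. Step 2 is a convex program. The estimator thus runs in polynomial time on every input.

## 5. Main results

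### 5.1. Upper bound

**Theorem 5.1.** *The estimator of Section 4 is $\varepsilon$-private and runs in polynomial time. For every $\mu\in\Theta(k,R)$, it has error at most $\alpha$ with probability at least $0.9$. The number of observations it uses is at most*
$$C\Lambda\Big\{\frac{k}{\alpha^2}+\frac{k\sqrt{\log(e/\alpha)}}{\alpha\varepsilon}+\frac{k^{4/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{k\log(2+R)}{\varepsilon}\Big\}.$$

*Proof.* Each row enters one round. Given $A$ and the earlier outputs, that round is $\varepsilon$-private by Lemmas 3.4 and 4.1. So the whole estimator is $\varepsilon$-private. The sample size follows by summing (4.1) over the radii, which decrease geometrically and exceed $\alpha$.

Assume (3.3), and suppose that $\theta=\mu-\mu^{(j)}$ satisfies $\|\theta\|_2\le r$. This vector is $s$-sparse. Assume also that the event of Lemma 3.2 holds for the current batch.

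By Lemma 4.2(a), $F\le t_0/2$ on the ball of radius $\gamma r/2$ about $A\theta$. That ball lies inside the sampling ball, because $\|A\theta\|_2\le(1+\gamma)r$. Comparing volumes,
$$\mathbb P\{F(z^\circ)>t_0\}\le(6/\gamma)^me^{-\varepsilon t_0/8}\le e^{-m}\le e^{-\Lambda}.$$
Thus, outside events of total probability $4e^{-\Lambda}$, Lemmas 4.2(b) and 3.4 give $\|z-A\theta\|_2\le4\gamma r$.

Since $\theta$ is feasible in Step 2, we get $\|A\hat\theta-z\|_2\le5\gamma r$. Then (3.3) gives $\|\hat\theta-\theta\|_2\le10\gamma r=r/4$. The map $T_k$ returns a nearest $k$-sparse vector, so it at most doubles the distance to $\mu$. Hence $\|\mu^{(j+1)}-\mu\|_2\le r/2$.

By induction, the final error is at most $2^{-J}R\le\alpha$. The failure probability is at most $0.01+4Je^{-\Lambda}<0.1$. ∎

### 5.2. Hiding an enlarged support

The next lemma turns a private estimator into a test for a planted biclique. Its second step is a variant of the dense Bernoulli rotations that Brennan and Bresler [4] used for robust estimation. Its use of (2.1) follows the packing method [11].

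**Lemma 5.1.** *Let $\mathcal A$ be a polynomial-time $\varepsilon$-private estimator on $n$ rows. Suppose that its error exceeds $\alpha$ with probability at most $\pi$ for every $\mu\in\Theta(k,4\alpha)$. Put $\ell=\log(nd)$, and suppose that $d_0\le d$ and*
$$n\ge\frac{k}{\alpha^2}+\frac k\varepsilon,\qquad\frac{2^{18}\alpha^2\varepsilon\ell^2n^2}{k^2}\le\kappa\le\sqrt n. \tag{5.1}$$
*Then there is a polynomial-time test on $n\times d_0$ bit matrices that errs with probability at most $\pi+n^{-2}$ under $P_0$. For every $K\ge k$, it errs under $P_1(\kappa,K)$ with probability at most*
$$kK/d+2n^{-2}+e^{-k/8}.$$

*Proof.* Set
$$\lambda=\frac1{8\sqrt\ell},\qquad a=\frac{4\alpha}{\sqrt k},\qquad D=\frac{(128\,\alpha\ell n)^2}{k\kappa^2},\qquad q=\frac Dn,\qquad h=4\sqrt{D\ell}.$$
Direct substitution and (5.1) give
$$\lambda q\kappa/h=a,\qquad D\ge6\ell,\qquad 2D\kappa\le k/(8\varepsilon)\le n. \tag{5.2}$$
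In particular, $q<1$. The test has three steps.

1. Apply Lemma 3.1 to each input bit independently. Append $d-d_0$ standard Gaussian columns and permute all columns uniformly at random. Call the result $Y$.

2. Draw an $n\times n$ matrix $\Gamma$ of independent Bernoulli$(q)$ entries and put $H=(q\mathbf 1\mathbf 1^T-\Gamma)/h$. If $\|H\|>1$, declare "planted". Otherwise form $Z=HY+(I-HH^T)^{1/2}G'$, where $G'$ is a fresh $n\times d$ standard Gaussian matrix.

3. Draw a uniformly random $k$-subset $S$ of $\{1,\dots,d\}$. Put $\mu=a\mathbf 1_S$ and $X=Z+\mathbf 1\mu^T$. Declare "null" if $\|\mathcal A(X)-\mu\|_2\le\alpha$, and "planted" otherwise.

The matrix $\Gamma-q\mathbf 1\mathbf 1^T$ is a sum of independent centered matrices of norm at most one, with variance parameter at most $D$. The matrix Bernstein inequality [17, Theorem 1.6] gives
$$\mathbb P(\|H\|>1)\le2n\exp\Big(-\frac{h^2/2}{D+h/3}\Big)\le2ne^{-3\ell}\le n^{-2}.$$

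*Under $P_0$.* The matrix $Y$ is standard Gaussian. Given $H$ with $\|H\|\le1$, the columns of $Z$ are independent centered Gaussian vectors with covariance $HH^T+(I-HH^T)=I$. So $X$ follows (1.1) with $\|\mu\|_2=4\alpha$. The test errs with probability at most $\pi+n^{-2}$.

*Under $P_1(\kappa,K)$.* At a cost of $2nd\,e^{-4\ell}\le n^{-2}$ in total variation, we may take $Y=G+\lambda\mathbf 1_U\mathbf 1_V^T$. Here $G$ is standard Gaussian, $V$ is a uniform $K$-subset of $\{1,\dots,d\}$, and $G,U,V,\Gamma,S$ are independent. When $\|H\|\le1$,
$$X=G''+\lambda(H\mathbf 1_U)\mathbf 1_V^T+a\mathbf 1\mathbf 1_S^T,$$
where $G''$ is standard Gaussian given $(\Gamma,U,V,S)$.

Call row $i$ *touched* if $\Gamma_{iu}=1$ for some $u\in U$. An untouched row has $\lambda(H\mathbf 1_U)_i=\lambda q\kappa/h=a$. Therefore $X$ agrees, outside the touched rows, with
$$X^\circ=G''+a\mathbf 1(\mathbf 1_S+\mathbf 1_V)^T.$$
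The number of touched rows is at most a binomial variable of mean $D\kappa$. It exceeds $2D\kappa$ with probability at most $e^{-D\kappa/3}\le n^{-2}$. Also, $\mathbb P(S\cap V\ne\emptyset)\le kK/d$.

Condition on $(\Gamma,U)$ such that $\|H\|\le1$ and at most $2D\kappa$ rows are touched. Condition further on $S\cap V=\emptyset$ and on the enlarged support $W=S\cup V$. Then $S$ is a uniform $k$-subset of $W$. It is independent of $X^\circ=G''+a\mathbf 1\mathbf 1_W^T$, and hence of $\mathcal A(X^\circ)$.

Fix a value $z$ of $\mathcal A(X^\circ)$. Suppose that some $k$-subset $S_0$ of $W$ has $\|z-a\mathbf 1_{S_0}\|_2\le\alpha$, since otherwise $z$ cannot be accurate. Any $S$ with the same property satisfies $a^2|S\triangle S_0|\le4\alpha^2$, so $|S\cap S_0|\ge7k/8$. The mean of $|S\cap S_0|$ is $k^2/(k+K)\le k/2$. Hoeffding's inequality for sampling without replacement gives
$$\mathbb P\{\|\mathcal A(X^\circ)-\mu\|_2\le\alpha\}\le e^{-2(3/8)^2k}\le e^{-k/4}.$$

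Finally, apply (2.1) for each fixed $(X,X^\circ,\mu)$ and average. By (5.2),
$$\mathbb P\{\|\mathcal A(X)-\mu\|_2\le\alpha\}\le e^{2\varepsilon D\kappa}e^{-k/4}\le e^{-k/8}.$$
Adding the probabilities of the excluded events proves the lemma. ∎

### 5.3. Lower bound

From here on, $k\to\infty$. The parameters $n,d,\alpha,\varepsilon$ are efficiently computable functions of $k$, and $n$ and $d$ are bounded by a polynomial in $k$.

**Theorem 5.2.** *Fix $\xi>0$ and suppose that*
$$d\ge k^{2+\xi},\qquad\frac k{\alpha^2}+\frac k\varepsilon\le n\le k^{-\xi}n_c. \tag{5.3}$$

*(a) Under Assumption 2, no polynomial-time $\varepsilon$-private estimator on $n$ rows is $\alpha$-accurate on $\Theta(k,12\alpha)$ for all large $k$.*

*(b) If also $n\ge k^{2+\xi}$ and $d\ge n^{1+\xi}$, the same conclusion holds under Assumption 1.*

*Proof.* Suppose that such an estimator exists. Run it on $\lceil72\log n\rceil$ disjoint batches. Return an estimate that lies within $2\alpha$ of more than half of the estimates, or zero if there is none.

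The new estimator is $\varepsilon$-private and uses $n'=n\lceil72\log n\rceil$ rows. Its error is at most $\alpha'=3\alpha$ whenever more than half of the runs are accurate. By Hoeffding's inequality, its failure probability on $\Theta(k,4\alpha')$ is at most $n^{-4}$, which is below $(n')^{-2}$ for large $k$.

Put $\ell=\log(n'd)$ and $\kappa_0=\lfloor\sqrt{n'}/\ell\rfloor$. By (5.3), $\alpha^2\varepsilon n^{3/2}\le k^{2-3\xi/2}$. Hence
$$\frac{2^{18}(\alpha')^2\varepsilon\ell^2(n')^2}{k^2}\le k^{-3\xi/2}(\log k)^{O(1)}\sqrt{n'}=o(\kappa_0).$$
So for large $k$, condition (5.1) holds with $(n',\alpha')$ for every $\kappa\in[\kappa_0/3,\kappa_0]$.

For (a), apply Lemma 5.1 with $d_0=d$, $\kappa=\kappa_0$ and $K=k$. Both error probabilities tend to zero, while $\kappa=o(\sqrt{n'})$ and $K=o(\sqrt d)$. This contradicts Assumption 2.

For (b), take a graph on $2n'$ vertices, possibly with a planted clique of size $\kappa_0$. Form the $n'\times n'$ matrix of edges between its first and second halves, noting that $n'\le d$. Run the test of Lemma 5.1 for each integer $\kappa\in[\kappa_0/3,2\kappa_0/3]$. Declare "planted" if any run does.

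Without a clique, the matrix has law $P_0$, and the error probability is at most $2\kappa_0(n')^{-2}\to0$. With a clique, let $\kappa$ and $K$ count its vertices in the two halves. Given these counts, the matrix has law $P_1(\kappa,K)$. With probability tending to one, both counts lie in $[\kappa_0/3,2\kappa_0/3]$. In that case $K\ge k$, because $n\ge k^{2+\xi}$, and $kK/d\le\kappa_0^2/n'\to0$. The run with the correct $\kappa$ then declares "planted" with probability tending to one. This contradicts Assumption 1. ∎

To answer Li's question, take $\alpha=\varepsilon=k^{-1/2}$ and $d=k^3$. The proposed sample size is then $O(k^2\log k)$, whereas $n_c=k^{7/3}$. An estimator may ignore surplus rows, so Theorem 5.2(b) rules out $k^{7/3-\xi}$ observations for every fixed $\xi>0$. This uses only the standard planted clique conjecture.

The bipartite conjecture gives the full characterization.

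**Corollary 5.1.** *Let $\alpha,\varepsilon\in[k^{-O(1)},1]$, $k^{2+\Omega(1)}\le d\le k^{O(1)}$ and $12\alpha\le R\le k^{O(1)}$. There is a polynomial-time $\varepsilon$-private estimator that is $\alpha$-accurate on $\Theta(k,R)$ with $(n_s+n_c)(\log k)^{O(1)}$ observations. Under Assumption 2, there is none with $k^{-\xi}(n_s+n_c)$ observations, for any fixed $\xi>0$.*

The proof is in Appendix A.4. Comparing the terms of (1.2) shows that $n_c$ dominates exactly when $\alpha/k\ll\varepsilon\ll\alpha\sqrt k$.

The identity
$$n_c=\Big(\frac{k^2}{\alpha^2}\Big)^{1/3}\Big(\frac{k}{\alpha\varepsilon}\Big)^{2/3}$$
shows what it takes to keep the privacy cost linear in $k$. Suppose that a polynomial-time sample bound is the sum of $k^{1+o(1)}/(\alpha\varepsilon)$ and a term free of $\varepsilon$. Taking $\varepsilon=\alpha k^{-1+\xi}$ with small $\xi$ in Corollary 5.1 forces that term to be at least $k^{2-o(1)}/\alpha^2$.

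### 5.4. Sparse linear regression

Consider i.i.d. pairs $(z_i,y_i)$ with
$$z_i\sim N(0,\Sigma),\qquad y_i\mid z_i\sim N(\langle z_i,\beta\rangle,\sigma^2). \tag{5.4}$$
Here $\beta\in\Theta(k,1)$, and the unknown $\Sigma$ and $\sigma^2$ satisfy $I\preceq\Sigma\preceq2I$ and $1/2\le\sigma^2\le1$. Privacy refers to the replacement of one pair.

**Corollary 5.2.** *Suppose that Assumption 2 and (5.3) hold, with $\alpha\le1/120$. Then no polynomial-time $\varepsilon$-private estimator satisfies $\mathbb P\{\|\hat\beta-\beta\|_2\le\alpha\}\ge3/4$ throughout model (5.4) for all large $k$. In particular, for constant $\alpha$ and $\varepsilon$, $k^{4/3-o(1)}$ observations are necessary.*

The proof is in Appendix A.5.

## 6. Discussion

With unlimited computation, pure privacy allows the sample size $n_s$ up to logarithmic factors. In polynomial time, approximate privacy allows it too [7]. Our results show that requiring both pure privacy and polynomial time adds the term $n_c$.

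The two bounds meet for a simple reason. Pure privacy ties together data sets that differ in a fraction $\eta\approx k/(\varepsilon n)$ of their rows. Our program certifies variances in sparse directions to accuracy about $k/\sqrt n$. An excess variance of that size can conceal a mean shift of squared length $\eta k/\sqrt n$, and Lemma 5.1 conceals such a shift. Equating this quantity with $\alpha^2$ gives $n=n_c$.

Some questions remain. The lower bounds are conditional, and the case of constant $\alpha$ and $\varepsilon$ uses Assumption 2 rather than Assumption 1. We have not determined the logarithmic factors or treated $d\le k^2$. For regression we prove only a lower bound.

## Appendices

### A.1. Proof of Lemma 3.1

Let $\varphi$ be the standard normal density, and put $\tau=4\sqrt\ell$, so that $\lambda\tau=1/2$. Let $f_1$ be the density of $N(\lambda,1)$ conditioned on $[-\tau,\tau]$. The discarded mass is at most $2e^{-(\tau-\lambda)^2/2}\le2e^{-4\ell}$.

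On this interval $\varphi(x-\lambda)\le e^{1/2}\varphi(x)$, so $f_1\le2\varphi$. Thus $f_0=2\varphi-f_1$ is a density. Map the bit $i$ to a draw from $f_i$. A fair bit then has image density $(f_0+f_1)/2=\varphi$. Both densities can be sampled by rejection from $\varphi$, with acceptance probability $1/2$. ∎

### A.2. Proofs of Lemmas 3.2 and 3.3

Since $N\ge\Lambda\ge\log(ed)$, Gaussian tails and Bernstein's inequality, with a union bound over $d+d^2$ entries, give (3.1) with probability at least $1-e^{-\Lambda}/2$.

The left side of (3.2) is maximized when $\omega$ is the indicator of $t_0$ rows. It is therefore at most the largest squared operator norm of a $t_0\times\min(s,d)$ submatrix of the matrix with rows $g_i$. Each such norm exceeds $\sqrt{t_0}+\sqrt s+x$ with probability at most $e^{-x^2/2}$. There are at most $(eN/t_0)^{t_0}d^s$ such submatrices. Choose
$$x^2=2\{t_0\log(eN/t_0)+s\log d+2\Lambda\}\le8t_0\log(eN/t_0).$$
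Then (3.2) fails with probability at most $e^{-2\Lambda}\le e^{-\Lambda}/2$. This proves Lemma 3.2.

The matrix deviation inequality [18, Theorem 9.1.1] states that, for a bounded set $T\subset\mathbb R^d$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{h\in T}\big|\,\|Ah\|_2-\|h\|_2\,\big|\le Cm^{-1/2}\,\mathbb E\sup_{h\in T}|\langle g,h\rangle|.$$
For the $\ell_1$ ball of radius $2\sqrt s$, the right side is at most $C\sqrt{s\log(ed)/m}$. Markov's inequality gives (3.3) for $r=1$, and homogeneity gives it for all $r$. ∎

### A.3. Proof of Lemma 3.4

We use the following consequence of the hit-and-run analysis in [13]. If $f$ is convex and $L$-Lipschitz on a ball of radius $\varrho$ in $\mathbb R^m$, then the density proportional to $e^{-f}$ can be sampled to total variation $\zeta$ in $\mathrm{poly}(m,L\varrho,\log(1/\zeta))$ steps. Each step samples along a chord, and an evaluation error $\zeta'$ changes its law by $O(\zeta')$. Evaluation to polynomially many bits therefore suffices.

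Let $\mathcal Z$ be the grid of spacing $h/\sqrt m$ in $[-2\varrho,2\varrho]^m$. Let $p_X$ be the law of $z^\circ$ rounded to the nearest grid point. Changing one row changes the unnormalized density, and its integral, by factors of at most $e^{\varepsilon/4}$. So $p_X$ is $\varepsilon/2$-private, and so is
$$q_X=(1-\pi)p_X+\pi\,\mathrm{Unif}(\mathcal Z).$$

The algorithm draws from this mixture with $p_X$ replaced by an approximation within total variation $\zeta=\varepsilon\pi/(8|\mathcal Z|)$, all numerical errors included. Since $\log|\mathcal Z|=O(m\log(2m\varrho/h))$, the running time is as claimed.

Every grid point has $q_X$-mass at least $\pi/|\mathcal Z|$. The actual output probabilities are therefore within factors $1\pm\varepsilon/8$ of those of $q_X$. The privacy ratio is at most
$$e^{\varepsilon/2}\,\frac{1+\varepsilon/8}{1-\varepsilon/8}\le e^\varepsilon.$$
The output can be coupled to equal the rounded $z^\circ$ except with probability $\pi+\zeta\le2\pi$. ∎

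### A.4. Proof of Corollary 5.1

The upper bound is Theorem 5.1. For the lower bound, we first recall why any $\alpha$-accurate private estimator needs $n\ge cn_s$.

In a fixed $k$-dimensional coordinate subspace, the ball of radius $12\alpha$ contains $6^k$ points at mutual distances greater than $2\alpha$. Fano's inequality on these points gives $n\ge ck/\alpha^2$.

For each such point $\mu$, the law $N(\mu,I)$ is within total variation $6\alpha$ of $N(0,I)$. By Markov's inequality, samples from the two laws can be coupled to differ in at most $36\alpha n$ rows with probability at least $5/6$. By (2.1), the estimator run on $N(0,I)$ data lands within $\alpha$ of $\mu$ with probability at least $e^{-36\alpha\varepsilon n}/2$. These $6^k$ events are disjoint, so $n\ge ck/(\alpha\varepsilon)$.

Now suppose that $n\le k^{-\xi}(n_s+n_c)$ observations suffice in polynomial time. For large $k$, the bound $n\ge cn_s$ forces $n_s\le Ck^{-\xi}n_c$ and $n\le2k^{-\xi}n_c$. By ignoring surplus rows, we may increase $n$ to $\lfloor k^{-\xi/2}n_c\rfloor$. This is at least $n_s\ge k/\alpha^2+k/\varepsilon$. Then (5.3) holds with a smaller $\xi$, contradicting Theorem 5.2(a). ∎

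### A.5. Proof of Corollary 5.2

We convert a regression estimator into a mean estimator. Put $L=2\sqrt{\log n}$ and $\alpha'=2L\alpha$. Let the $x_i$ follow (1.1) with $\mu\in\Theta(k,12\alpha')$.

Draw independent $y_i\sim N(0,1)$ and $g_i'\sim N(0,I_d)$. If some $|y_i|>L$, which has probability at most $2/n$, return zero. Otherwise set
$$z_i=(y_i/L)\,x_i+\sqrt{1-y_i^2/L^2}\;g_i',$$
run the regression estimator on the pairs $(z_i,y_i)$, and return $L\hat\beta$. For fixed auxiliary randomness the transformation acts row by row, so the result is $\varepsilon$-private.

Let $\theta=\mu/L$, so that $\|\theta\|_2\le24\alpha\le1/5$. Up to total variation $2/n$, the pairs are i.i.d. with $y_i\sim N(0,1)$ and $z_i\mid y_i\sim N(y_i\theta,I)$. This is model (5.4) with
$$\Sigma=I+\theta\theta^T,\qquad\beta=\frac{\theta}{1+\|\theta\|_2^2},\qquad\sigma^2=\frac1{1+\|\theta\|_2^2}.$$
Moreover, $\|\beta-\theta\|_2\le(24\alpha)^3\le\alpha$. Hence $\|L\hat\beta-\mu\|_2\le\alpha'$ with probability at least $3/4-2/n\ge2/3$.

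Replacing $\alpha$ by $\alpha'$ changes $n_c$ only by a logarithmic factor, so (5.3) holds for $\alpha'$ with $\xi/2$ in place of $\xi$. This contradicts Theorem 5.2(a). ∎
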